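# Budget Errors Need Not Compound in Risk-Sensitive Reinforcement Learning with Optimized Certainty Equivalents

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal policy for a static optimized certainty equivalent (OCE), such as CVaR, acts on a budget that records the rewards collected so far. We ask what is lost when the agent only sees this budget with an error of size $w$, chosen adversarially at every step. Existing bounds give a loss of order $Hw$ over $H$ steps, and we show that the usual augmented policy does suffer this loss. Our main result is that a better policy pays for the error only once. In every finite MDP with returns in $[0,1]$, some policy loses $\widetilde O(w)$ for a Lipschitz utility and $\widetilde O(w^2)$ for a smooth one. The bounds do not depend on the horizon or on the numbers of states and actions, and both are optimal up to powers of $\log(1/w)$. The proof is a reduction that runs any given policy on artificial rewards. These rewards have the right distribution, and their sum tracks the true return that the agent cannot see.

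## 1 Introduction

A risk-neutral agent that has finished learning never needs to look at its rewards again. A risk-sensitive agent does, because the right gamble depends on how the episode has gone so far. Wang, Liang, Kallus and Sun (2024) make this precise for the OCE of the return $Z$,
$$\mathrm{OCE}_u(Z):=\max_{b\in\mathbb R}\{b+\mathbb E[u(Z-b)]\}.$$
This family includes CVaR, entropic risk and mean-variance (Ben-Tal and Teboulle, 2007). They show that Markovian policies can fail, and that optimality is restored in an augmented MDP (AugMDP) whose state carries a budget $b_{h+1}=b_h-r_h$.

The AugMDP assumes that the deployed agent knows its budget exactly. However, a running total may be read from a coarse meter, estimated, or reported by another party. We therefore ask: *how accurately must the agent know its budget?* The budget is consulted at each of $H$ steps, so one expects a loss of $\varepsilon$ to require accuracy $\varepsilon/H$. We show that accuracy about $\varepsilon$ suffices at every horizon, and that about $\sqrt\varepsilon$ suffices for smooth utilities.

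Our contributions are as follows.

1. We give a meta-policy that imitates any history-dependent policy from inexact readings of the cumulative reward (Theorem 1).
2. We deduce that adversarial errors of size $w$ cost $O(w\log^7(1/w))$ for every Lipschitz utility and $O(w^2\log^{14}(1/w))$ for every smooth one (Theorem 2).
3. We show that both powers of $w$ are optimal. We also show that the optimal augmented policy loses $\Omega(\min\{1,Hw\})$ when it trusts its readings, even if the errors are independent and unbiased (Section 4).

### 1.1 Related Works

**Budget augmentation.** The AugMDP for CVaR goes back to Bäuerle and Ott (2011). Inexact budgets have mainly been studied as a discretization error (Bastani et al., 2022; Wang et al., 2023). A grid of spacing $w$ is charged an error of order $Hw$ by Wang et al. (2024), and of order $w/(1-\gamma)$ in the discounted analysis of Muni et al. (2026). In those works the agent sees exact rewards and rounds them itself. Here the agent's observations are restricted, while its memory is not.

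**Inexact states.** Bäuerle and Rieder (2017) give a belief-state formulation of partially observed risk-sensitive control. The closest quantitative result that we know is due to Bozkurt et al. (2026, Corollary 1), who evaluate an optimal policy at an estimated state. Their bound sums the estimation errors over time, which gives order $Hw$ in the AugMDP. Adversarial observations were studied by Zhang et al. (2020), whose bounds also grow with the effective horizon. We remove the horizon when the misread coordinate is the budget.

**Techniques.** Steering a process without changing its law is the idea behind the informed trader of Kyle (1985). Holding a running discrepancy at a fixed distribution appears in Liu, Sah and Sawhney (2022). Feeding a base algorithm correctly distributed substitute rewards appears in Joulani et al. (2013). Lemma 5 adapts a standard route from weighted Marcinkiewicz–Zygmund inequalities to quadrature rules (Mastroianni and Totik, 2000; Mhaskar et al., 2001). The new difficulty is that the discrepancy to be steered is itself seen only through an adversary.

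## 2 Preliminaries

We use the model of Wang et al. (2024). An episode starts at a fixed state $s_1$. At step $h\le H$, action $a_h$ produces a nonnegative reward $r_h\sim R_h(s_h,a_h)$ and, independently, a state $s_{h+1}\sim P_h(s_h,a_h)$. Under every policy, the return $Z=\sum_h r_h$ lies in $[0,1]$. We take the state space, action space and reward supports to be finite. None of our bounds depends on their sizes.

Let $m_h$ be the largest point in the support of $R_h(s_h,a_h)$. Along every possible trajectory,
$$\textstyle\sum_{h=1}^H m_h\le 1.\tag{1}$$
Indeed, the open-loop policy that plays the same actions visits the same states and receives every $m_h$ with positive probability.

The utility $u$ is concave and nondecreasing, with $u(0)=0$ and $1\in\partial u(0)$. We assume it is $L$-Lipschitz on $[-1,1]$, so $L\geq1$. We call it *$\beta$-smooth* if $u'$ is $\beta$-Lipschitz there. For example, $\mathrm{CVaR}_\tau$ has $u(t)=\min\{t,0\}/\tau$ and $L=1/\tau$.

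For $Z\in[0,1]$, the OCE lies in $[0,1]$ and is attained at some $b\in[0,1]$. We may therefore replace $u$ outside $[-1,1]$ by its linear continuation, which makes the constants $L$ and $\beta$ global. We write $Z(\pi)$ for the return of $\pi$, and $\mathrm{OCE}^\star_u$ for the best OCE among history-dependent policies that see all rewards.

### 2.1 Augmented MDP with a Misread Budget

The budget is $b_h=b_1-c_h$, where $c_h=\sum_{j<h}r_j$. The agent chooses $b_1$, so misreading $b_h$ is the same as misreading $c_h$.

**Definition.** Let $0<w\le1/2$. Before each action, a *$w$-sensor* reports $y_h\in w\mathbb Z$ with $|y_h-c_h|\le w$. The report may be any randomized function of all states, actions, rewards and reports so far. A *reading policy* is a randomized policy that sees states, actions and reports, but no rewards.

Real-valued reports with error $w/2$ fit this definition after rounding. Let $Z(\kappa,\alpha)$ be the return of reading policy $\kappa$ against sensor $\alpha$. Our object of study is
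$$\mathrm{OCE}^w_u:=\sup_\kappa\inf_\alpha \mathrm{OCE}_u(Z(\kappa,\alpha)).$$

For fixed $b$, the payoff $\mathbb E[u(Z(\kappa,\alpha)-b)]$ defines a zero-sum game with finitely many pure strategies. Let $\mathrm{val}(b)$ be its minimax value. Playing an optimal strategy of this game shows that
$$\mathrm{OCE}^w_u\ge b+\mathrm{val}(b)\qquad\text{for every } b\in\mathbb R.\tag{2}$$

## 3 Meta-Policy with Shadow Rewards

We run a given policy $\pi$ on *shadow rewards* $x_h$ that the agent generates. The policy sees the shadow history $G_h=(s_1,a_1,x_1,\dots,s_h)$. This history should be distributed like a true history of $\pi$, and $\sum_h x_h$ should stay close to $\sum_h r_h$.

Throughout, $c$ and $C$ denote positive absolute constants. Set
$$\Lambda=C_0\log(1/w),\qquad \sigma=w\Lambda^7,$$
where $C_0$ is a sufficiently large absolute constant. The agent first draws a dither $U$ from a symmetric density $\nu$ with $\mathbb EU^2\le C\sigma^2$, specified in Appendix A. It then steers the discrepancy
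$$D_h=U+\textstyle\sum_{j<h}(r_j-x_j).$$

> **Algorithm 1: Meta-policy with shadow rewards**
>
> **Input:** policy $\pi$ and dither $U\sim\nu$.
>
> For $h=1,\dots,H$:
> 1. Play $a_h\sim\pi(G_h)$. Observe $s_{h+1}$ and $y_{h+1}$.
> 2. Draw fresh noise $\zeta_h$. Set $\hat o_h=y_{h+1}-y_h+\zeta_h$ and $\hat z_h=U+y_{h+1}-\sum_{j<h}x_j$.
> 3. Draw $x_h\sim K_h(\cdot\mid\hat o_h,\hat z_h)$, where $K_h$ is the kernel of Lemma 6.

Informally, we would like $D_h$ to keep the law $\nu$ given $G_h$. The sensor can distort this law at fine scales, so we control only its low Fourier coefficients. The agent can correct those coefficients as long as the law remains spread out. The law does remain spread out, because the randomness in $r_h-x_h$ erases fine structure faster than the sensor can create it.

**Theorem 1 (Shadowing).** *Suppose $\sigma\le1$. Let $\pi$ be a history-dependent policy, and let $(\alpha_U)$ be a measurable family of $w$-sensors indexed by the dither. There are reading policies $(\kappa_U)$ with the following property. If $U\sim\nu$ and $Z=Z(\kappa_U,\alpha_U)$, then $(U,Z)$ can be coupled with $\widetilde Z\sim Z(\pi)$ so that $D=U+Z-\widetilde Z$ satisfies*
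$$\mathbb E D^2\le C\sigma^2,\qquad \mathbb E\big|\mathbb E[D\mid\widetilde Z]\big|\le C\sigma^2 .$$

The proof is in Appendix B. The policies in Theorem 1 are tailored to the sensors. By absorbing the dither into the initial budget, we obtain a single policy that works against all sensors. This is our main result.

**Theorem 2 (Errors need not compound).** *For every MDP and every $w\le1/2$,*
$$\mathrm{OCE}^\star_u-\mathrm{OCE}^w_u\le C\sqrt L\; w\log^7(1/w).$$
*If $u$ is $\beta$-smooth, then also*
$$\mathrm{OCE}^\star_u-\mathrm{OCE}^w_u\le C(1+\beta)\,w^2\log^{14}(1/w).$$

For example, suppose the agent is only told which of $B$ equal bins contains $c_h$. Then $B=\widetilde O(1/(\varepsilon\sqrt\tau))$ bins suffice for an $\varepsilon$-optimal $\mathrm{CVaR}_\tau$ at any horizon. For a fixed smooth utility, $B=\widetilde O(\varepsilon^{-1/2})$ bins suffice. Individual rewards may be much smaller or much larger than a bin.

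### 3.1 Proof of Theorem 2

Both bounds are trivial if $\sigma>1$, so assume $\sigma\le1$. Let $\pi$ and $b^\star$ attain $\mathrm{OCE}^\star_u$. Fix $\theta\ge0$ and put $b=b^\star-\theta$.

Let $\alpha_U$ be an optimal sensor in the game with initial budget $b-U$. Taking the optimal mixed strategy of least Euclidean norm makes this choice measurable. Apply Theorem 1 to these sensors. Optimality of $\alpha_U$ gives
$$\mathrm{val}(b-U)\ge\mathbb E[u(Z+U-b)\mid U].$$
Now average (2) over the budgets $b-U$. Since $\mathbb EU=0$ and $Z+U=\widetilde Z+D$,
$$\mathrm{OCE}^w_u\ge b^\star-\theta+\mathbb E\,u(\widetilde Z-b^\star+D+\theta).\tag{3}$$

For the first bound, monotonicity and the Lipschitz property give
$$u(t+D+\theta)\ge u(t)-L(-D-\theta)_+\ge u(t)-LD^2/(4\theta).$$
By (3), the loss is at most $\theta+CL\sigma^2/\theta$. Take $\theta=\sqrt L\sigma$.

For the second bound, take $\theta=0$ and use $u(t+D)\ge u(t)+u'(t)D-\beta D^2/2$. Since $|u'|\le1+\beta$, the loss is at most
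$$(1+\beta)\,\mathbb E\big|\mathbb E[D\mid\widetilde Z]\big|+\tfrac\beta2\,\mathbb ED^2\le C(1+\beta)\sigma^2.\qquad\blacksquare$$

**Computational complexity.** Theorem 2 is information-theoretic. The policy depends on the MDP, the kernels $K_h$ depend on conditional laws of the whole process, and the last step uses the minimax theorem. We do not claim an efficient implementation.

## 4 Lower Bounds in Simple MDPs

**A gadget for CVaR.** Fix $\tau\le1/2$ and $w\le1/8$. With probability $1-\tau/2$, the first transition leads to a branch with return exactly $1/2$. Otherwise it enters a gadget. For every policy, $1/2$ is then the unique $\tau$-quantile of $Z$, so
$$\mathrm{CVaR}_\tau(Z)=\tfrac12-\tfrac12\,\mathbb E[(\tfrac12-Z)_+\mid\text{gadget}].$$
The gadget first pays an amount $X\in[0,2w]$ and ends in one of two positions.

| Position | Final reward | Mean of $(\frac12-Z)_+$ given $X$ |
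|---|---|---|
| safe | $1/4$ | $1/4-X$ |
| risky | $1/2$ or $w$, equally likely | $1/4-(X+w)/2$ |

The positions tie at $X=w$. Risky is better by $w/2$ at $X=0$, and safe is better by $w/2$ at $X=2w$.

**Proposition 3 (Tightness).** *For $\mathrm{CVaR}_\tau$ with $\tau\le1/2$ and $w\le1/8$, some MDP has $\mathrm{OCE}^\star_u-\mathrm{OCE}^w_u\ge w/8$. For the smooth OCE $\mathbb EZ-\frac12\mathrm{Var}(Z)$ and $w\le1/64$, some MDP has $\mathrm{OCE}^\star_u-\mathrm{OCE}^w_u\ge w^2/2$.*

*Proof.* In the gadget, let $X$ be uniform on $\{0,2w\}$, let the sensor report $w$, and then let the agent choose its position. Without knowledge of $X$, the two positions have equal expected shortfall. Knowledge of $X$ lowers the shortfall by $w/4$, and so raises the CVaR by $w/8$.

For mean-variance, which has $u(t)=t-t^2/2$ on $[-1,1]$, use two steps. The first pays the same hidden $X$. At the second, one action pays $1/4-w$, and the other pays $1/4+w\pm2\sqrt w$ with a fair sign. Either action played blindly has value $1/4-w^2/2$. Randomizing cannot help, because an OCE is convex in the law of $Z$. Playing the second action exactly when $X=0$ gives mean $1/4+w$ and variance $2w$, and hence value $1/4$. ∎

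**Trusting the readings.** The *plug-in policy* acts greedily for the optimal $Q$-function of the AugMDP, evaluated at $(s_h,b^\star-y_h)$. It can be made to pay for the error again and again.

**Proposition 4 (The plug-in policy compounds errors).** *Let $\tau\le1/2$, $w\le1/8$ and $H\ge4$. There are an MDP and a $w$-sensor with independent mean-zero errors for which the plug-in policy loses at least $\frac18(1-e^{-(H-3)w/4})$ in $\mathrm{CVaR}_\tau$.*

*Proof.* In the gadget, let $X=w$ and insert $n=H-3$ rounds with zero reward. The state records the current position, which the agent may switch in each round. A switch in round $j$ ends all further rewards with probability $q_j$, where $w/2\le q_1<\dots<q_n\le w$. In each round, the sensor reports $0$ or $2w$ by a fair coin.

If $X$ were truly $0$ or $2w$, moving to the better position would save $w/2$ in shortfall and cost at most $q_j(1/4+w/2)<w/2$. Since $q_j$ increases, the unique optimal behavior would be to move there at once and stay.

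The plug-in policy therefore switches with probability $1/2$ in every round. It survives all rounds with probability at most $(1-w/4)^n$. At the true value $X=w$ the positions tie, and failing to survive adds $1/4$ to the shortfall. ∎

## 5 Conclusion

The budget in the AugMDP tolerates far more error than step-by-step bounds suggest. The worst-case price of reading it to accuracy $w$ is $\widetilde\Theta(w)$ for CVaR and $\widetilde\Theta(w^2)$ for mean-variance, whatever the horizon. We have not determined whether the logarithms or the factor $\sqrt L$ are necessary. It also remains open whether an efficiently computable policy achieves these rates, or one that uses only the current state and reading.

# Appendices

## A List of Notations

| Symbol | Value | Role |
|---|---|---|
| $\lambda$ | $w\Lambda^3$ | scale of the noise $\zeta_h$ |
| $\rho$ | $w\Lambda^4$ | truncation radius |
| $\ell$ | in $[w\Lambda^5,2w\Lambda^5]$, with $\pi/\ell$ an integer | cell length |
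| $\sigma$ | $w\Lambda^7\le1$ | scale of the dither |
| $\epsilon$ | $\Lambda^{-3}=w/\lambda=\rho/\sigma$ | size of a correction |
| $\Omega$ | $c_0/\ell$ | highest controlled frequency |
| $N$ | $\Lambda^5$ | length of a mixing window |

The small absolute constant $c_0$ is fixed in Lemma 5. No constant $c$ or $C$ in the appendices depends on $C_0$, so we may assume that $\Lambda$ exceeds any given absolute constant. A quantity is *negligible* if it is at most $Cw^{-C}e^{-c\Lambda}$. We choose $C_0$ last, so that all negligible quantities below are at most $w^4$.

**The dither.** Let $f_0(t)=(\sin(t/4)/(t/4))^4$, and let $U/\sigma$ have density proportional to $f_0*f_0$. The Fourier transform of this density vanishes outside $[-1,1]$. Both $f_0$ and $|f_0'|$ are at most $C(1+|t|)^{-4}$, so the same holds for $f_0*f_0$ and its derivative. Also,
$$(f_0*f_0)(t)\ge c\textstyle\int_{t-1}^{t+1}f_0\ge c(1+|t|)^{-4}.$$
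In particular, $\mathbb EU=0$ and $\mathbb EU^2\le C\sigma^2$.

From now on, $\nu$ denotes the density of $U$ on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. By periodization, it is a trigonometric polynomial of degree at most $1/\sigma$, and
$$|\nu'|\le C\nu/\sigma,\qquad \nu\ge c\sigma^3.\tag{4}$$
Thus $\nu$ changes by at most a constant factor over distances $O(\sigma)$. For a measure $p$, write $p[n]=\int e^{inz}\,p(dz)$.

**Spread laws.** Partition $\mathbb T$ into half-open arcs of length $\ell$, called *cells*. A law $p$ is *spread* if
$$\nu(I)/(2C_1)\le p(I)\le2C_1\nu(I)\qquad\text{for every cell } I.$$
The constant $C_1\ge1$ is fixed in Lemma 8 and depends only on the constant in (4). A spread law satisfies $c\nu(I)\le p(I)\le C\nu(I)$ for every arc $I$ of length $2\ell$.

**The noise.** Each $\zeta_h$ has density $k(t)\propto\mathrm{sech}(t/\lambda)$. Hence $|(\log k)'|\le1/\lambda$, $|(\log k)''|\le1/\lambda^2$ and $\mathbb P(|\zeta_h|>\rho)\le Ce^{-\Lambda}$. For a reward law $\mu$, put
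$$g(q)=\sum_x\mu(x)k(q-x),\qquad \mu_q(x)=\frac{\mu(x)k(q-x)}{g(q)},\qquad d(x,\bar x)=\min\Big\{1,\frac{|x-\bar x|}\lambda\Big\}.$$
So $\mu_q$ is the law of $r\sim\mu$ given $r+\zeta=q$.

**Two classical facts.**

- *Bernstein's inequality* (Zygmund, 1959). A trigonometric polynomial $f$ of degree at most $n$ satisfies $\int_{\mathbb T}|f'|\le n\int_{\mathbb T}|f|$.
- *Freedman's inequality* (Freedman, 1975). Let $M$ be a martingale with $M_0=0$, increments bounded by $a$ in absolute value, and predictable variation $\langle M\rangle$. Then $\mathbb P(\exists j:|M_j|\ge t,\ \langle M\rangle_j\le V)\le2\exp(-t^2/(2V+2at))$.

## B Proofs for the Meta-Policy

### B.1 Controlling Low Frequencies from an Inexact Observation

**Lemma 5.** *Let $\bar\nu$ be a translate of $\nu$. Let $z,\hat z$ be random points of $\mathbb T$ at distance at most $w$, and let $J$ be a real signed measure. Suppose that $\mathbb P(z\in I)\ge c\bar\nu(I)$ and $|J|(I)\le M\bar\nu(I)$ for all arcs $I$ of length $2\ell$. Then there is a real function $\phi$ with $\|\phi\|_\infty\le CM$ such that*
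$$\mathbb E[\phi(\hat z)e^{inz}]=J[n]\qquad\text{for all integers } |n|\le\Omega .$$

*Proof.* Partition $\mathbb T$ into arcs $I$ of length $2\ell$. Let $I^+$ and $I^{++}$ be the $w$- and $2w$-neighborhoods of $I$. For a real trigonometric polynomial $f$ of degree at most $\Omega$, define
$$f_I=\mathbb E[f(z)\mid\hat z\in I^+],\qquad \|f\|_*=\sum_I\bar\nu(I)\sup_I|f|.$$
If $\hat z\in I^+$, then $z\in I^{++}$. Hence $\sup_I|f|\le|f_I|+\int_{I^{++}}|f'|$, and (4) gives
$$\|f\|_*\le\sum_I\bar\nu(I)|f_I|+C\ell\int|f'|\bar\nu.\tag{5}$$
Write $f'\bar\nu=(f\bar\nu)'-f\bar\nu'$. By Bernstein's inequality and (4),
$$\int|f'|\bar\nu\le(\Omega+C/\sigma)\int|f|\bar\nu\le(\Omega+C/\sigma)\|f\|_*.$$
For small $c_0$ and large $\Lambda$, the last term of (5) is therefore at most $\|f\|_*/2$. Consequently,
$$\Big|\int f\,dJ\Big|\le M\|f\|_*\le2M\sum_I\bar\nu(I)|f_I|.$$
By Hahn–Banach, there are numbers $|t_I|\le2M$ with $\int f\,dJ=\sum_It_I\bar\nu(I)f_I$ for all such $f$. Take
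$$\phi=\sum_I\frac{t_I\,\bar\nu(I)}{\mathbb P(\hat z\in I^+)}\mathbf 1_{I^+}.$$
Each denominator is at least $\mathbb P(z\in I)\ge c\bar\nu(I)$, and each point lies in at most two sets $I^+$. This gives the bound on $\phi$. ∎

We always choose the vector $(t_I)$ of least Euclidean norm. Then $\phi$ depends measurably on the data, and it changes sign when $J$ does.

### B.2 Generating One Shadow Reward

**Lemma 6.** *Let $D\sim p$ and $r\sim\mu$ be independent, where $p$ is spread and $\mu$ is finitely supported in $[0,m]$. Put $z=D+r$. Let $\hat r,\hat z$ be any random variables with $|\hat r-r|\le2w$ and $|\hat z-z|\le w$. Let $\zeta\sim k$ be independent of all these, and put $o=r+\zeta$ and $\hat o=\hat r+\zeta$.*

*There is a probability kernel $K(x\mid\hat o,\hat z)$ on the support of $\mu$ such that*
$$\Big|\frac{K(x\mid\hat o,\hat z)}{\mu_o(x)}-1\Big|\le C\epsilon\sum_{\bar x}\mu_o(\bar x)\,d(x,\bar x)\tag{6}$$
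*and, for all integers $|n|\le\Omega$,*
$$\sum_x\Big|\mathbb E\big[K(x\mid\hat o,\hat z)e^{in(z-x)}\big]-\mu(x)\nu[n]\Big|\le\big|p[n]-\nu[n]\big|+m\eta,\tag{7}$$
*where $\eta=Ce^{-\Lambda}/w$ is negligible.*

*Proof.* We start from the kernel $\mu_{\hat o}$ and correct it by moving mass between pairs of rewards.

**Step 1: the effect of misreading.** Let $\psi(x)=\mu_{\hat o}(x)/\mu_o(x)$. The bounds on the derivatives of $\log k$ give $|\log\psi(x)|\le4\epsilon$ and $|\log\psi(x)-\log\psi(\bar x)|\le4\epsilon\,d(x,\bar x)$. Since $\psi$ has mean one under $\mu_o$,
$$|\psi(x)-\psi(\bar x)|\le C\epsilon\,d(x,\bar x),\qquad \psi(x)-1=\sum_{\bar x}\mu_o(\bar x)\big(\psi(x)-\psi(\bar x)\big).\tag{8}$$

**Step 2: the desired correction.** For $q\in\mathbb R$, define the signed measure
$$J_{q,x,\bar x}=\nu(\cdot-x)-\nu(\cdot-\bar x)-\mathbb E\big[(\psi(x)-\psi(\bar x))\,\delta_z\mid o=q\big].$$
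It is antisymmetric in $(x,\bar x)$. Put
$$\Phi_x=\int g(q)\sum_{\bar x}\mu_q(x)\mu_q(\bar x)\,J_{q,x,\bar x}[n]\,dq.$$
Integrating the three terms of $J$ and using (8),
$$\Phi_x=\mu(x)\nu[n]e^{inx}-\nu[n]\,\mathbb E[\mu_o(x)e^{inr}]-\mathbb E[(\mu_{\hat o}(x)-\mu_o(x))e^{inz}].$$
Since $D$ is independent of $(r,o)$, we have $\mathbb E[\mu_o(x)e^{inz}]=p[n]\,\mathbb E[\mu_o(x)e^{inr}]$. Therefore
$$\mathbb E[\mu_{\hat o}(x)e^{inz}]+\Phi_x=\mu(x)\nu[n]e^{inx}+(p[n]-\nu[n])\,\mathbb E[\mu_o(x)e^{inr}].\tag{9}$$

**Step 3: truncation.** Call $(q,x,\bar x)$ *local* if $x,\bar x\in[q-\rho,q+\rho]$ and $\mu_q([q-\rho,q+\rho])\ge1/2$. For local triples, define $J^\circ$ as $J$ with the factor $\mathbf 1\{|\zeta|\le\rho\}$ inserted in the expectation. For other triples, set $J^\circ=0$. Define $\Phi^\circ_x$ from $J^\circ$ as above.

Under the law $g(q)\mu_q(x)\mu_q(\bar x)$, both $q-x$ and $q-\bar x$ are distributed as $\zeta$. By a union bound and Markov's inequality, nonlocal triples have probability at most $4\mathbb P(|\zeta|>\rho)$. Moreover, $|e^{inx}-e^{in\bar x}|$ and $|\psi(x)-\psi(\bar x)|$ are both at most $Cm/w$. Hence
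$$\textstyle\sum_x|\Phi_x-\Phi^\circ_x|\le m\eta.\tag{10}$$

**Step 4: realizing the correction.** Fix a local triple and an arc $I$ of length $2\ell$. Locality gives $|x-\bar x|\le2\rho\,d(x,\bar x)$. By (4), the measure $\nu(\cdot-x)-\nu(\cdot-\bar x)$ has variation at most $C\epsilon\,d(x,\bar x)\,\nu(I-q)$ on $I$. Since $p$ is spread,
$$c\,\nu(I-q)\le\mathbb P(z\in I,\ |\zeta|\le\rho\mid o=q)=\sum_{|t-q|\le\rho}\mu_q(t)\,p(I-t)\le C\nu(I-q).\tag{11}$$
Together with (8), this gives $|J^\circ_{q,x,\bar x}|(I)\le C\epsilon\,d(x,\bar x)\,\nu(I-q)$.

Let $\hat g(q)=\mathbb E\,k(q-\hat r)$ be the density of $\hat o$. It is within a factor $e^{2\epsilon}$ of $g(q)$. Conditioning on $\hat o=q$ reweights the law of $(D,r,\hat r,\hat z)$ by $k(q-\hat r)/\hat g(q)$. This is within a factor $e^{4\epsilon}$ of the weight $k(q-r)/g(q)$ for conditioning on $o=q$. So (11) also gives $\mathbb P(z\in I\mid\hat o=q)\ge c\,\nu(I-q)$.

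Apply Lemma 5 conditionally on $\hat o=q$. It yields functions $\phi_{q,x,\bar x}$, antisymmetric in $(x,\bar x)$, with
$$\|\phi_{q,x,\bar x}\|_\infty\le C\epsilon\,d(x,\bar x),\qquad \mathbb E[\phi_{q,x,\bar x}(\hat z)e^{inz}\mid\hat o=q]=J^\circ_{q,x,\bar x}[n]\quad(|n|\le\Omega).$$
Set $\phi=0$ for nonlocal triples, and define
$$K(x\mid q,\hat z)=\mu_q(x)\Big(1+\frac{g(q)}{\hat g(q)}\sum_{\bar x}\mu_q(\bar x)\,\phi_{q,x,\bar x}(\hat z)\Big).$$
This is positive because $\epsilon$ is small, and it sums to one by antisymmetry. The bound on $\phi$ and (8) give (6). Finally,
$$\mathbb E[K(x\mid\hat o,\hat z)e^{inz}]=\mathbb E[\mu_{\hat o}(x)e^{inz}]+\Phi^\circ_x,$$
so (9) and (10) give (7). ∎

### B.3 The Shadow Process

We define the process by induction on $h$. Probabilities include the randomness of $U$ and of the sensor $\alpha_U$. Let $p_h$ be the law of $D_h$ modulo $2\pi$ given $G_h$, so that $p_1=\nu$. Let $T$ be the first $h\le H$ at which $p_h$ is not spread, and set $T=H+1$ if there is none. This is a stopping time for the shadow history.

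Given $(G_h,a_h,s_{h+1})$, the variables $D_h\sim p_h$ and $r_h\sim R_h(s_h,a_h)$ are independent. For $h<T$, let $K_h$ be the kernel of Lemma 6 for this conditional law, with $\hat r=y_{h+1}-y_h$ and $\hat z=\hat z_h$. At the last step we put $y_{H+1}=c_{H+1}$, which is harmless because no action depends on $x_H$.

For $h\ge T$, the analysis uses the convention $x_h=r_h$. A reading policy cannot do this, and we remove the convention in Section B.5.

**Lemma 7.** *The shadow trajectory is within total variation $\eta$ of a trajectory of $\pi$. Moreover, for every stopping time $S\le H+1$ of the shadow history and every $|n|\le\Omega$,*
$$\mathbb E\big|p_S[n]-\nu[n]\big|\le2\eta.$$

*Proof.* By (7) with $n=0$, the law of $x_h$ given $(G_h,a_h,s_{h+1})$ is within $\ell^1$-distance $m_h\eta$ of $R_h(s_h,a_h)$. Coupling step by step and using (1) proves the first claim.

Let $e_h=|p_h[n]-\nu[n]|$. Combining (7) at frequencies $n$ and $0$ gives
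$$\mathbb E[e_{h+1}\mid G_h,a_h,s_{h+1}]\le e_h+2m_h\eta.$$
Both estimates also hold for $h\ge T$, where $x_h=r_h$ and $p_{h+1}=p_h$. Since $e_1=0$, optional stopping and (1) prove the second claim. ∎

### B.4 The Discrepancy Stays Spread

**Lemma 8.** *The probability that $T\le H$ is negligible.*

*Proof.* We look back from time $T$ over a window. The window is long enough to smooth the law of the discrepancy, and short enough that the corrections barely change probabilities.

**Step 1: choosing the window.** Put $o_h=r_h+\zeta_h$, and let $\mu^h$ be the posterior $\mu_{o_h}$ formed from $\mu=R_h(s_h,a_h)$. Define
$$v_h=\sum_{x,\bar x}\mu^h(x)\mu^h(\bar x)\,d(x,\bar x)^2\le\min\{1,m_h/\lambda\}.$$
For $0\le i\le\lfloor1/w\rfloor+1$, let
$$S_i=T\wedge\min\Big\{h:\sum_{j<h}m_j\ge iw\Big\},\qquad V_i=\sum_{S_i\le h<T}v_h.$$
Then $S_0=1$, and the last $S_i$ equals $T$ by (1). Among the steps in $[S_i,S_{i+1})$, the values $m_h$ of all but the last sum to less than $w$. Hence $0\le V_i-V_{i+1}\le2$.

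The events $A_0=\{V_1<N\}$ and $A_i=\{V_{i+1}<N\le V_i\}$, for $1\le i\le\lfloor1/w\rfloor$, partition the sample space. On $A_i$ we have $V_i\le N+2$. Fix $i$, and write $S=S_i$ and $\Delta=D_T-D_S$.

**Step 2: a reference law.** Stop the process at $T$. Let $\mathbb P^0$ be the law obtained by drawing $x_h$ from $\mu^h$ instead of $K_h$ for $S\le h<T$. Under $\mathbb P^0$, the symbols $S$, $T$, $p_h$ and $K_h$ denote the same functions of the history as before. By (6), the two laws are equivalent. The likelihood ratio $d\mathbb P/d\mathbb P^0$ at time $j$ is
$$W_j=\prod_{S\le h<j}Y_h,\qquad Y_h=K_h(x_h\mid\hat o_h,\hat z_h)/\mu^h(x_h).$$

Let $\iota_h$ be the probability that two independent draws from $\mu^h$ differ by more than $2\rho$. Given the past and $a_h$, its mean is at most $2\mathbb P(|\zeta|>\rho)$. It vanishes unless $m_h>2\rho$, which by (1) happens at most $1/w$ times. Thus
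$$\mathbb E^0\textstyle\sum_{S\le h<T}\iota_h\ \text{ is negligible.}\tag{12}$$

Let $\mathcal B$ be the event that some $j\in[S,T]$ satisfies both
$$\textstyle\sum_{S\le h<j}v_h\le N+2\qquad\text{and}\qquad\big(|\log W_j|>1\ \text{ or }\ |D_j-D_S|>\sigma\big).$$
We bound the two possibilities under $\mathbb P^0$.

- Condition on everything before the draw of $x_h$. Then $Y_h$ has mean one. By (6) and Jensen's inequality, $|Y_h-1|\le C\epsilon$ and $Y_h$ has variance at most $C\epsilon^2v_h$. So the absolute value of the mean of $\log Y_h$, and its variance, are at most $C\epsilon^2v_h$. Since $\epsilon^2(N+2)\le C/\Lambda$, Freedman's inequality bounds the first possibility by $2e^{-c\Lambda}$.
- Condition instead on the past, $a_h$ and $o_h$. Then $r_h$ and $x_h$ are independent draws from $\mu^h$. Their difference, set to zero when it exceeds $2\rho$ in absolute value, is symmetric and has variance at most $4\rho^2v_h$. Since $\rho^2(N+2)\le C\sigma^2/\Lambda$, Freedman's inequality and (12) show that the second possibility has negligible probability.

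At the first time $j$ that witnesses $\mathcal B$, we have $W_j\le e^2$. Hence $\mathbb P(\mathcal B)\le e^2\,\mathbb P^0(\mathcal B)$ is negligible too. On $A_i\setminus\mathcal B$,
$$e^{-1}\le W_T\le e,\qquad|\Delta|\le\sigma.\tag{13}$$

**Step 3: mixing under the reference law.** Let $\mathcal O$ be the $\sigma$-field generated by $G_T$ and $(o_h)_{S\le h<T}$. It contains $A_i$. Under $\mathbb P^0$ and given $G_S$, the joint law of $D_S$ and the variables $(a_h,s_{h+1},o_h,x_h,r_h)_{S\le h<T}$ factors as
$$p_S(dD_S)\prod_{S\le h<T}\pi(a_h\mid G_h)\,P_h(s_{h+1}\mid s_h,a_h)\,g_h(o_h)\,\mu^h(x_h)\,\mu^h(r_h),$$
where $g_h=R_h(s_h,a_h)*k$. So, given $\mathcal O$, the variables $D_S\sim p_S$ and $r_h\sim\mu^h$ are independent. The conditional law of $D_T$ is therefore $p_S*\xi$, where $\xi$ is the conditional law of $\Delta$ and $|\xi[n]|=\prod_{S\le h<T}|\mu^h[n]|$.

Let $\Gamma$ be an independent centered Gaussian with variance $\rho^2\Lambda$, and let $\gamma$ be its law. We claim that
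$$\mathbb E^0\big[\mathbf 1_{A_i}\|(p_S-\nu)*\xi*\gamma\|_{L^1(\mathbb T)}\big]\ \text{ is negligible.}\tag{14}$$
For $i=0$, this holds because $p_S=\nu$. For $i\ge1$, bound the norm by
$$\sum_n|p_S[n]-\nu[n]|\;|\xi[n]|\;e^{-n^2\rho^2\Lambda/2},$$
and split the sum into three ranges.

- For $|n|\le\Omega$, apply Lemma 7. This is valid because $G_S$ has the same law under $\mathbb P$ and $\mathbb P^0$.
- For $|n|>1/\rho$, the Gaussian factors have a negligible sum.
- For $\Omega<|n|\le1/\rho$, use $1-\cos t\ge ct^2$ on $[-2,2]$ to get
$$|\mu^h[n]|^2=\sum_{x,\bar x}\mu^h(x)\mu^h(\bar x)\cos(n(x-\bar x))\le1-cn^2\lambda^2(v_h-\iota_h).$$
On $A_i$ we have $\sum_hv_h\ge N$. By (12), $\sum_h\iota_h\le1$ except with negligible probability. When both hold, $|\xi[n]|\le\exp(-c\Omega^2\lambda^2(N-1))\le e^{-c\Lambda}$. There are at most $2/w$ such frequencies.

This proves (14).

**Step 4: conclusion.** Let $I$ be a cell, and let $I_-$ and $I_+$ be the concentric arcs of half and twice its length. Let $F$ be an event determined by $G_T$, and put $F_i=F\cap A_i$. By (14), up to a negligible error,
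$$\mathbb P^0(F_i,\ D_T+\Gamma\in I_\pm)=\mathbb E^0\big[\mathbf 1_{F_i}\,\nu(I_\pm-\Delta-\Gamma)\big].$$
The event $|\Gamma|\ge\ell/4$ has negligible probability. Outside it, $D_T+\Gamma\in I_-$ implies $D_T\in I$, which in turn implies $D_T+\Gamma\in I_+$. If also $|\Delta|\le\sigma$, then $\nu(I_\pm-\Delta-\Gamma)$ is within a factor $C'$ of $\nu(I)$, where $C'$ depends only on the constant in (4).

Hence, up to negligible errors, $\mathbb P^0(F_i,\ D_T\in I)$ is within a factor $C'$ of $\nu(I)\,\mathbb P^0(F_i)$. Use (13) to change measure on both sides, and sum over $i$. With $C_1=e^2C'$ and a negligible $\eta'$, we obtain
$$C_1^{-1}\nu(I)\,\mathbb P(F)-\eta'\le\mathbb E[\mathbf 1_F\,p_T(I)]\le C_1\nu(I)\,\mathbb P(F)+\eta'.$$
Take $F=\{p_T(I)<\nu(I)/(2C_1)\}$, and then $F=\{p_T(I)>2C_1\nu(I)\}$. In each case $\mathbb P(F)\le C\eta'/\nu(I)$, which is negligible because $\nu(I)\ge cw^4$. If $T\le H$, one of these events occurs for some cell. There are at most $C/w$ cells, so a union bound finishes the proof. ∎

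### B.5 Proof of Theorem 1

First consider the process of Section B.3, with $\widetilde Z=\sum_hx_h$ and $D=D_{H+1}$. By (1), $\widetilde Z\in[0,1]$, so $|D-U|\le1$.

Apply Lemma 7 with $S=H+1$ and $n=1$, which is allowed because $\Omega\ge c_0\Lambda^2/2\ge1$. Since $\nu[1]=\mathbb E\cos U$ is real,
$$\mathbb E[1-\cos D]\le\tfrac12\mathbb EU^2+2\eta\le C\sigma^2,\qquad \mathbb E\big|\mathbb E[\sin D\mid\widetilde Z]\big|\le2\eta.$$
If $|U|\le1$, then $|D|\le2$ and $D^2\le C(1-\cos D)$. Otherwise $D^2\le4U^2$. Thus $\mathbb ED^2\le C\sigma^2$. Since $|t-\sin t|\le t^2$ for all real $t$, we also get $\mathbb E|\mathbb E[D\mid\widetilde Z]|\le C\sigma^2$.

It remains to make the policy a reading policy and the law of $\widetilde Z$ exact. Let $\kappa_U$ follow Algorithm 1 before time $T$, which it can recognize from the shadow history, and act arbitrarily afterwards. By Lemma 8, this changes $Z$ only with negligible probability. By Lemma 7, changing $\widetilde Z$ with negligible probability gives it exactly the law of $Z(\pi)$.

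Both changes are confined to an event $\mathcal E$ of probability at most $2w^4$, on which $D$ moves by at most $2$. So the bound on $\mathbb ED^2$ persists. For any function $|f|\le1$, the quantity $\mathbb E[f(\widetilde Z)D]$ moves by at most $\mathbb E[(2|U|+2)\mathbf 1_{\mathcal E}]\le Cw^2$, by Cauchy–Schwarz. Taking the supremum over $f$ shows that the bound on $\mathbb E|\mathbb E[D\mid\widetilde Z]|$ persists as well. ∎
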